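# Equilateral Sets and the Sample Size of Ball Correlation Screening

Claude

*Autonomous unpublished manuscript*

**Abstract**

Screening by Ball correlation (BCor-SIS) is known to recover the active predictors when $\log p=o(n\rho^2)$, where $\rho$ is the weakest active squared Ball correlation. We weaken this condition by means of a geometric constant, the largest number $m$ of equidistant points in the predictor space. Suppose that the Ball variance of the response is bounded below and that at most $s$ of the $p$ predictors depend on the response. Whatever the distribution of the predictors, BCor-SIS recovers the active set with probability $1-\delta$ from a sample of order
$$\rho^{-1}\log(p/\delta)+\rho^{-1}\min(m^{3/2},\rho^{-1})\log(s/\delta).$$
For small $\rho$ and $\delta$, $s\le n$ and Hilbert-valued responses, this order is minimax for predictors in $\mathbb R^q$, under both the Euclidean norm ($m=q+1$) and the maximum norm ($m=2^q$). If also $\rho\to0$, $m\to\infty$ and $\log p=o(n\rho)$, we find the exact minimax error exponent over all spaces with a given $m$, and show that BCor-SIS attains it.

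**Keywords:** Ball Correlation; Equilateral Set; Minimax Risk; Variable Screening.

## 1. INTRODUCTION

Studies in genetics and imaging often record far more predictors than subjects. The predictors may be grouped or categorical, and the response may be a curve or a surface. Sure independence screening (Fan and Lv, 2008) reduces such problems by keeping the predictors with the strongest marginal association. Model-free versions have been built on distance correlation (Li et al., 2012), projection correlation (Liu et al., 2022) and Ball correlation (Pan et al., 2019).

The last procedure, BCor-SIS, needs no moments. Theorem 1 of Pan et al. (2019), the closest work to ours, gives it strong screening consistency: the selected set equals the active set with probability tending to one. That theorem assumes that the active squared Ball correlations are at least of order $n^{-\kappa}$, with
$$\kappa<1/2,\qquad \log p=o(n^{1-2\kappa}).\tag{1}$$
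The same relation between signal and dimension appears in the recent extension by Rezapour and Maroufy (2026).

Under independence the statistic has order $n^{-1}$ rather than $n^{-1/2}$. Drton et al. (2020) used such degeneracy for maxima of rank correlations with continuous margins, and one might expect it to improve (1) to $\log p=o(n^{1-\kappa})$. We show that this is true for predictors of bounded dimension and false in general. If nearly all pairs of observations are at the same distance, a few rare ball centers can carry the whole correlation, and the sample may miss them. The size of equilateral sets limits how many distances can be tied. Table 1 gives the resulting conditions.

*Table 1: Sufficient conditions for strong screening consistency with $s$ active predictors, signal $n^{-\kappa}$, $\kappa<1$, and response Ball variance bounded below. Every row also requires $\log p=o(n^{1-\kappa})$, and every row is implied by (1).*

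| Predictor space | Condition on $\log(2s)$ |
|---|---|
| Bounded dimension, any norm | none |
| Euclidean $\mathbb R^q$ | $o(n^{1-2\kappa}+q^{-3/2}n^{1-\kappa})$ |
| $\mathbb R^q$, any norm | $o(n^{1-2\kappa}+2^{-3q/2}n^{1-\kappa})$ |
| Any separable metric space | $o(n^{1-2\kappa})$ |

There are three contributions. i) We prove a sharper deviation inequality that holds for every predictor distribution. ii) For $s\le n$ and Hilbert-valued responses, we prove matching lower bounds for all procedures, including the factors $q^{3/2}$ and $2^{3q/2}$. iii) In the same sparse setting, for weak signals and large equilateral sets, we find the exact constant of the worst-case recovery threshold.

Section 2 gives the guarantees for BCor-SIS, Section 3 treats optimality, and Section 4 lists open questions. All proofs are in the Appendix.

## 2. METHODOLOGIES

### 2.1 Ball Correlation and Equilateral Sets

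Let $W=(X,Y)$ take values in a product of separable metric spaces. Write $\zeta$ for either distance and $\bar B(x,x')$ for the closed ball with center $x$ and radius $\zeta(x,x')$. For $w=(x,y)$ and $w'=(x',y')$, put
$$\Delta(w,w')=\operatorname{Cov}\big(1\{X\in\bar B(x,x')\},\,1\{Y\in\bar B(y,y')\}\big),\qquad a(x,x')=\operatorname{Var}\big(1\{X\in\bar B(x,x')\}\big).$$

**Definition 1** (Pan et al., 2019, 2020). *With $W'$ an independent copy of $W$,*
$$\mathbf{BCov}^2(X,Y)=E\Delta^2(W,W'),\qquad \mathbf{BCor}^2(X,Y)=\frac{\mathbf{BCov}^2(X,Y)}{\mathbf{BCov}(X,X)\,\mathbf{BCov}(Y,Y)},$$
*where $0/0=0$.*

We abbreviate $\beta=\mathbf{BCov}(X,Y)$, $\sigma=\mathbf{BCov}(X,X)$ and $\sigma_Y=\mathbf{BCov}(Y,Y)$, and call $\sigma^2$ the Ball variance of $X$. A hat denotes the same quantity under the empirical law of $n$ independent copies $W_1,\dots,W_n$. This agrees with the sixfold sum in Pan et al. (2019), whose kernel factors as $\xi_{ij,klst}=(\delta_{ij,k}-\delta_{ij,t})(\delta_{ij,l}-\delta_{ij,s})/2$.

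For a center $x$, let $F_x$ be the distribution function of $\zeta(x,X)$ and $M(x)$ its smallest median. With $g(u)=u^2(1-u)^2$, define
$$h(w)=E\Delta^2(w,W),\qquad \psi(x)=Eg\{F_x(\zeta(x,X))\},\qquad \eta(x)=\mathbb P\{\zeta(x,X)\ne M(x)\}.$$
Then $\beta^2=Eh(W)$ and $\sigma^2=E\psi(X)$. Let $\eta^*=\sup_x\eta(x)$.

**Lemma 1.** *We have $|\Delta(w,w')|\le a(x,x')\le\eta(x)$, $h(w)\le\psi(x)\le\eta^2(x)$, $\beta\le\sigma$ and $\beta^2\le\sigma\sigma_Y$. Moreover, at every center,*
$$\max\Big\{\frac1{324},\frac{(1-\eta)^4}{3}\Big\}\eta^3\le\psi\le\gamma_0:=\frac{23}{480}.\tag{2}$$

**Definition 2.** *The equilateral number of a metric space is the supremum of the sizes of its subsets in which all pairs of distinct points are at the same distance.*

This number is $q+1$ for Euclidean $\mathbb R^q$. It is at most $2^q$ for any norm on $\mathbb R^q$, with equality for the maximum norm (Petty, 1971).

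**Lemma 2.** *Let $X$ take values in a space with equilateral number at most $m$, where $2\le m\le\infty$. If every atom of $X$ has mass less than $1/2$, then*
$$E\eta(X)\ge 1/m\qquad\text{and}\qquad\sigma\ge m^{-3/2}/18.$$
*Otherwise $\sigma\ge\eta^*/8$.*

### 2.2 The Screening Procedure

We observe $n$ independent copies of $(X_1,\dots,X_p,Y)$. Let $\mathcal M$ be the set of $r$ for which $X_r$ is independent of $Y$, and let the active set $\mathcal A$ be its complement. Dependence among the predictors is unrestricted. With $\rho_r=\mathbf{BCor}^2(X_r,Y)$, BCor-SIS selects
$$\widehat{\mathcal A}=\{r:\widehat\rho_r\ge\tau\}.$$

### 2.3 Theoretical Properties

We use two conditions.

**(C0)** $\sigma_Y\ge v$ for a fixed $v>0$.

**(C1)** $|\mathcal A|\le s$ and $\min_{r\in\mathcal A}\rho_r\ge\rho$, where $1\le s\le p$ and $0<\rho\le1$.

Condition (C0) holds for every fixed nonconstant response. Indeed, by (2), zero Ball variance forces $\eta=0$ at some point of the support, and this makes the law a point mass. A condition of this kind is also implicit in Pan et al. (2019). If $X_r=Y$ is Bernoulli with mean $n^{-2}$, then $\rho_r=1$, but $\widehat\rho_r=0$ with probability tending to one.

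Throughout, $c$ and $C$ are positive constants that depend only on $v$ and may change from line to line.

**Theorem 1** (Strong screening consistency). *Assume (C0), and let every predictor take values in a separable metric space with equilateral number at most $m\in[2,\infty]$. For all $t>0$,*
$$\mathbb P\big(|\widehat\rho_r^{1/2}-\rho_r^{1/2}|\ge t\big)\le C\exp\{-cnt^2\max(m^{-3/2},\rho_r,t^2)\},\qquad 1\le r\le p,\tag{3}$$
$$\mathbb P(\widehat\rho_r\ge t)\le C\exp(-cnt),\qquad r\in\mathcal M.\tag{4}$$
*If (C1) also holds and $0<\tau\le\rho/2$, then, with $K=\min(m^{3/2},\rho^{-1})$,*
$$\mathbb P(\widehat{\mathcal A}\ne\mathcal A)\le Cp\,e^{-cn\tau}+Cs\,e^{-cn\rho/K}.\tag{5}$$

**Corollary 1.** *Under the assumptions of Theorem 1, let $\rho\asymp n^{-\kappa}$ with $0\le\kappa<1$, and let $\tau=\rho/2$. Then $\mathbb P(\widehat{\mathcal A}=\mathcal A)\to1$ if*
$$\log p=o(n^{1-\kappa})\qquad\text{and}\qquad\log(2s)=o(n^{1-2\kappa}+m^{-3/2}n^{1-\kappa}).$$

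**Remark 1.** Taking $u=t(2\rho_r^{1/2}+t)$ in (3) gives $\mathbb P(|\widehat\rho_r-\rho_r|\ge u)\le Ce^{-cnu^2}$, even for $m=\infty$. This is the deviation bound of Pan et al. (2019). Corollary 1 transfers their restriction $o(n^{1-2\kappa})$ from $\log p$ to $\log(2s)$, and removes it when $m$ is bounded.

**Remark 2.** The factor $K$ is caused by ties. If every $F_x$ is continuous, then $\sigma^2=1/30$. When this holds for all active predictors, inequality (A.4) below gives (5) with $K=1$ in any space.

### 2.4 Tuning Parameter Selection

The threshold need not depend on $\rho$, $s$, $m$ or $v$. Take $\tau=\omega_n\log(2p)/n$, where $\omega_n\to\infty$ slowly. Under (C0) and (C1), inequality (5) gives consistency whenever $\tau\le\rho/2$ and $K\log(2s)=o(n\rho)$.

On the event $\widehat{\mathcal A}=\mathcal A$, every active predictor outranks every inactive one. Hence (5) also bounds the probability that the top $d\ge s$ predictors omit an active one.

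## 3. OPTIMALITY

Fix $v\le1/6$, a range that admits a balanced binary response. Let the response take values in the Hilbert space $\ell_2$. We consider three settings for the predictors:

- **(E)** Euclidean $\mathbb R^q$, with $m=q+1$;
- **(M)** $\mathbb R^q$ under the maximum norm, with $m=2^q$;
- **(G)** any separable metric space with equilateral number at most $m$, where $3\le m<\infty$.

Define the minimax risk
$$R_n=\inf_{\widetilde{\mathcal A}}\sup\mathbb P(\widetilde{\mathcal A}\ne\mathcal A).$$
The infimum is over all procedures, whether or not they use Ball correlation. The supremum is over all laws satisfying (C0) and (C1). In (G) the procedure knows the space, and $R_n$ is the supremum of this risk over the allowed spaces.

### 3.1 The Minimax Sample Size

**Theorem 2.** *There is $\rho_0>0$, depending only on $v$, with the following property in each of (E), (M) and (G). If $\rho\le\rho_0$, $s\le n$ and $R_n\le\delta\le1/16$, then*
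$$n\ge\frac c\rho\Big\{\log\frac p\delta+\min\Big(m^{3/2},\frac1\rho\Big)\log\frac s\delta\Big\}.\tag{6}$$

By (5), BCor-SIS with $\tau=\rho/2$ has error at most $\delta$ once (6) holds with a larger constant. Thus (6) is the minimax order of the sample size.

### 3.2 The Exact Exponent

Define
$$I=\frac{240}{23}\,v\rho\Big\{v\rho+\Big(v^2\rho^2+\frac4{3m^3}\Big)^{1/2}\Big\}.$$

**Theorem 3.** *Consider setting (G), or setting (E) with $q^{3/2}\rho\to\infty$. Suppose that $s\le n$ and that, as $n\to\infty$,*
$$\rho\to0,\qquad m\to\infty,\qquad nI\to\infty,\qquad \log p=o(n\rho).$$
*Then*
$$\log R_n=\min(0,\log s-nI)+o(nI).$$
*BCor-SIS attains this exponent with any threshold satisfying $\tau=o(\rho)$ and $\log p+nI=o(n\tau)$. For each fixed $\epsilon>0$, we have $R_n\to0$ if $\log s\le(1-\epsilon)nI$, and $\liminf R_n\ge1/2$ if $\log s\ge(1+\epsilon)nI$.*

Such thresholds exist because $I=o(\rho)$. In the Euclidean case of the theorem, the transition occurs at
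$$n\sim\frac{23}{480}\,\frac{\log s}{v^2\rho^2}.$$

### 3.3 Binary Responses

Theorems 2 and 3 use responses of large dimension. If the predictor dimension is unrestricted, a fixed binary response is already as hard in order, and the condition $s\le n$ is not needed.

**Proposition 1.** *Let $Y$ be uniform on $\{-1,1\}$ and let the predictors take values in $\ell_2$. For $\rho$ below an absolute constant, any procedure with error at most $\delta\le1/16$ under all laws satisfying (C1) needs*
$$n\ge c\{\rho^{-1}\log(p/\delta)+\rho^{-2}\log(s/\delta)\}.$$

## 4. DISCUSSION

The two kinds of screening error have different costs. Excluding the inactive predictors takes order $\rho^{-1}\log p$ observations in every space. Retaining the active ones can take order $K\rho^{-1}\log s$, where $K$ is determined by the signal and the equilateral number.

Several questions remain. Theorem 1 covers a scalar response with predictors of finite dimension $q$, but we do not determine the optimal dependence on $q$ in that case. We also do not determine the minimax rate for finite $m$ when $s>n$, or the exact Euclidean constant when $q^{3/2}\rho$ stays bounded.

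## APPENDIX

We use two standard bounds. First, let $\bar Z$ be the mean of $n$ independent copies of a variable $Z\in[0,B]$. Then, for either sign,
$$\mathbb P\big\{\pm(\bar Z^{1/2}-(EZ)^{1/2})\ge t\big\}\le e^{-nt^2/B}.\tag{A.1}$$
This follows from Theorem 1 of Hoeffding (1963), because the Kullback–Leibler divergence between Bernoulli laws with means $u$ and $u'$ is at least $(\sqrt u-\sqrt{u'})^2$.

Second, consider a sum of at most $n$ independent centered variables, each bounded by 2 and with variance at most $V$. By Bernstein's inequality, its $L^\ell$ norm is at most $C\{(nV\ell)^{1/2}+\ell\}$ for $\ell\ge2$ (Boucheron et al., 2013, Chapter 2).

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The covariance $\Delta$ equals $a$ times a difference of two conditional probabilities, so $|\Delta|\le a$. Also, $\Delta^2$ is at most the product of the two indicator variances, so the Cauchy–Schwarz inequality gives $\beta^2\le\sigma\sigma_Y$.

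Fix $x$. Let $\eta_-$ and $\eta_+$ be the probabilities that $D=\zeta(x,X)$ is below and above $M(x)$. Both are at most $1/2$, and their sum is $\eta$. A ball about $x$ either has mass at most $\eta_-$ or has complement of mass at most $\eta_+$. Hence $a\le\eta$, which gives $h\le\psi\le\eta^2$ and $\beta\le\sigma$.

Write $D=F_x^{-1}(U)$ with $U$ uniform, so that $F_x(D)\ge U$. Since $g\le1/16$ and $g$ decreases on $[1/2,1]$,
$$\psi\le\frac1{32}+\int_{1/2}^1g=\frac1{32}+\frac1{60}=\gamma_0.$$
For $U<\eta_-$ we have $U\le F_x(D)\le1/2$. For $\eta_-<U<1-\eta_+$ we have $F_x(D)=1-\eta_+$. Therefore
$$\psi\ge\int_0^{\eta_-}g+(1-\eta)g(\eta_+).$$
If $\eta_-\ge1/4$, then $\eta\le3\eta_-$ and $\psi\ge\eta_-^3/12\ge\eta^3/324$. Otherwise $1-\eta\ge1/4$ and $\psi\ge(\eta_-^3+\eta_+^3)/16\ge\eta^3/64$. The same display gives $\psi\ge(1-\eta)^3(\eta_-^3/3+\eta_+^2)$, and
$$\eta_-^3/3+\eta_+^2\ge\eta^3/3-\eta^2\eta_++\eta_+^2\ge\eta^3/3-\eta^4/4\ge(1-\eta)\eta^3/3.\qquad\square$$

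*Proof of Lemma 2.* Turán's (1941) theorem says that a graph on $N$ vertices with no clique of size $m+1$ has at most $(1-1/m)N^2/2$ edges. Apply it to $N$ independent draws from any law, joining two draws when their distance equals a given $d>0$. Taking expectations and letting $N\to\infty$ shows that two independent draws are at distance $d$ with probability at most $1-1/m$. This probabilistic use of Turán's theorem goes back to Katona (1969).

Suppose that all atoms have mass below $1/2$, so that $M>0$ everywhere. Let $X'$ be an independent copy of $X$, and let $E_0=\{\zeta(X,X')\ne M(X)\}$. Then $\mathbb P(E_0)=E\eta(X)$.

Given $M(X)\ne M(X')$, either $E_0$ or its counterpart with $X$ and $X'$ exchanged must occur. By symmetry, $E_0$ then has conditional probability at least $1/2$. Given $M(X)=M(X')=d$, where $d$ is an atom of $M(X)$, the two points are independent with a common law. So $E_0$ then has conditional probability at least $1/m$. These cases are exhaustive up to a null set, and hence $E\eta(X)\ge1/m$. Now (2) and Jensen's inequality give $\sigma^2\ge1/(324m^3)$.

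Suppose instead that $x_0$ is an atom of mass $u\ge1/2$. The ball $\{x_0\}$ alone gives $\sigma\ge u^2(1-u)$. If $u=1/2$, then $\sigma\ge1/8\ge\eta^*/8$. If $u>1/2$, then $M(x)=\zeta(x,x_0)$ for every $x$, so $\eta^*\le1-u\le4\sigma$. $\square$

### A.2 A Linear Approximation

The next lemma replaces $\widehat\beta^2$ by an average of independent terms. Put $H_n=n^{-1}\sum_ih(W_i)$, and let $\eta_i$ be the value of $\eta$ at the $i$th observation of $X$.

**Lemma 3.** *For $\ell\ge4$, with probability at least $1-e^{-\ell}$,*
$$|\widehat\beta-H_n^{1/2}|\le C\Big\{\Big(\frac1n\sum_i\eta_i^2\Big)^{1/4}\Big(\frac\ell n\Big)^{1/2}+\frac\ell n\Big\}.\tag{A.2}$$

*Proof.* Write $\Delta_{ij}=\Delta(W_i,W_j)$, let $\widehat\Delta_{ij}$ be its empirical version, and put $d_i=(\eta_i\ell/n)^{1/2}+\ell/n$.

Condition on $W_i$ and $W_j$. Let $f_k$ and $f_k'$ be the two ball indicators at observation $k$, each minus the probability of its ball. Then
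$$|\widehat\Delta_{ij}-\Delta_{ij}|\le\Big|\frac1n\sum_k(f_kf_k'-\Delta_{ij})\Big|+\Big|\frac1n\sum_kf_k\Big|.$$
In each sum, the terms with $k\notin\{i,j\}$ are independent, centered and bounded by 2, with variance at most $\eta_i$. The other terms contribute $O(1/n)$. By Bernstein's bound, the conditional $L^\ell$ norm of the left side is at most $Cd_i$. By Jensen's inequality, given $W_i$, the same bound holds for $\{n^{-1}\sum_j(\widehat\Delta_{ij}-\Delta_{ij})^2\}^{1/2}$.

Given $W_i$, the variables $\Delta_{ij}^2$ with $j\ne i$ are independent, lie in $[0,\eta_i^2]$ and have mean $h(W_i)$. Replacing the term $j=i$ by another such copy changes the square root of their average by at most $\eta_i/\sqrt n$. By (A.1), the conditional $L^\ell$ norm of $(n^{-1}\sum_j\Delta_{ij}^2)^{1/2}-h(W_i)^{1/2}$ is thus at most $Cd_i$. Consequently
$$G_i=d_i^{-1}\Big|\Big(\frac1n\sum_j\widehat\Delta_{ij}^2\Big)^{1/2}-h(W_i)^{1/2}\Big|$$
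satisfies $EG_i^\ell\le C^\ell$.

Let $G=(n^{-1}\sum_iG_i^4)^{1/4}$. Since $\ell\ge4$, we have $EG^\ell\le C^\ell$, so $G\le eC$ with probability at least $1-e^{-\ell}$. Finally, the triangle and Cauchy–Schwarz inequalities give
$$|\widehat\beta-H_n^{1/2}|\le\Big(\frac1n\sum_id_i^2G_i^2\Big)^{1/2}\le\Big(\frac1n\sum_id_i^4\Big)^{1/4}G,$$
and Minkowski's inequality yields (A.2). $\square$

Since $h\le\eta^*$, combining (A.1) and (A.2) gives, with probability at least $1-3e^{-\ell}$,
$$|\widehat\beta-\beta|\le C\{(\eta^*\ell/n)^{1/2}+\ell/n\}.\tag{A.3}$$
Applied to $(X,X)$, this bounds $|\widehat\sigma-\sigma|$. Applied to $(Y,Y)$, it bounds $|\widehat\sigma_Y-\sigma_Y|$, with 1 in place of $\eta^*$.

### A.3 Proof of Theorem 1

We may assume $t\le1$. Take $X=X_r$, and let $\lambda=\sigma/\eta^*\le1$, with $\lambda=1$ if $\eta^*=0$.

*Step 1: all predictors.* We prove that
$$\mathbb P\big(|\widehat\rho_r^{1/2}-\rho_r^{1/2}|\ge t\big)\le C\exp\{-cnt^2\max(\lambda,t^2)\}.\tag{A.4}$$
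This implies (3), because Lemma 2 gives $\lambda\ge m^{-3/2}/18$, and $\beta\le\sigma$ gives $\lambda\ge\sigma\ge v\rho_r$.

Set $\epsilon=v/100$ and $\ell=c_1nt^2\max(\lambda,t^2)$. If $\ell<4$, then (A.4) is trivial. Otherwise, for small enough $c_1$, (A.3) shows that with probability at least $1-9e^{-\ell}$,
$$|\widehat\beta-\beta|,\ |\widehat\sigma-\sigma|\le u:=\epsilon t\max(\sqrt\sigma,t),\qquad|\widehat\sigma_Y-\sigma_Y|\le\epsilon t.$$
Let $T=\beta/\sqrt\sigma$ and $\widehat T=\widehat\beta/\sqrt{\widehat\sigma}$. If $\sigma\ge2u$, then $\widehat\sigma\ge\sigma/2$, and $\beta\le\sigma$ gives
$$|\widehat T-T|\le u\widehat\sigma^{-1/2}+\sigma|\widehat\sigma^{-1/2}-\sigma^{-1/2}|\le2u\widehat\sigma^{-1/2}\le3u/\sqrt\sigma.$$
If $\sigma<2u$, then $T\le\sqrt\sigma$ and $\widehat T\le\sqrt{\widehat\sigma}$ both lie in $[0,\sqrt{3u}]$. In either case,
$$|\widehat T-T|\le3\min(u/\sqrt\sigma,\sqrt u)\le3\sqrt\epsilon\,t.$$
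Since $\rho_r^{1/2}=T/\sqrt{\sigma_Y}\le1$ and $\widehat\sigma_Y\ge v/2$, we obtain
$$|\widehat\rho_r^{1/2}-\rho_r^{1/2}|\le3(2\epsilon/v)^{1/2}t+2\epsilon t/v<t.$$

*Step 2: inactive predictors.* Let $X$ be independent of $Y$, and condition on all observations of $X$. For a pair $(i,j)$, let $c_k$ be the indicator of the $X$-ball at observation $k$, minus its sample mean. Then $\sum_kc_k=0$ and $\sum_kc_k^2=n\widehat a_{ij}$, where $\widehat a_{ij}$ is the empirical version of $a$. With $f_k'$ as in Lemma 3, $\widehat\Delta_{ij}=n^{-1}\sum_kc_kf_k'$. Put
$$Z_{ij}=(n\widehat a_{ij})^{-1/2}\sum_{k\notin\{i,j\}}c_kf_k',$$
with $Z_{ij}=0$ if $\widehat a_{ij}=0$.

Conditioning also on the responses $i$ and $j$, Hoeffding's lemma gives $Ee^{uZ_{ij}}\le e^{u^2/8}$ for all real $u$. Averaging over $u\sim N(0,2)$ gives $Ee^{Z_{ij}^2}\le\sqrt2$. The omitted terms sum to at most $(2n\widehat a_{ij})^{1/2}$ in absolute value, so
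$$n\widehat\Delta_{ij}^2\le\widehat a_{ij}(4+2Z_{ij}^2).$$

If $\widehat\sigma=0$, then $\widehat\rho_r=0$. Otherwise the weights $\widehat a_{ij}/(n^2\widehat\sigma)$ are fixed by the conditioning and sum to at most one. Jensen's inequality then gives $E\exp(n\widehat T^2/2)\le\sqrt2e^2$. Also, $\mathbb P(\widehat\sigma_Y<v/2)\le Ce^{-cn}$ by (A.3). Since $\widehat\rho_r=\widehat T^2/\widehat\sigma_Y$, Markov's inequality proves (4).

*Step 3: selection.* Missing an active predictor requires $|\widehat\rho_r^{1/2}-\rho_r^{1/2}|\ge\sqrt\rho/4$. A union bound using (3) and (4) gives (5), and Corollary 1 follows. $\square$

### A.4 A Least Favorable Family

We hide the dependence behind random labels that do not repeat in the sample. This device is familiar from testing on large alphabets (Paninski, 2008).

*The predictor space.* We choose $k\ge2$ cells and a further point $z$. Points in different cells are at distance 1, and each cell has diameter less than 1. All points of cell $j$ are at the same distance $d_j>1$ from $z$. Put
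$$F_j=k^{-1}\#\{l:d_l\le d_j\},\qquad\gamma=k^{-1}\sum_jg(F_j).$$

- In (E), the cells are the $k=q+1$ vertices $x_j$ of a regular simplex centered at the origin. The vector $(\langle z,x_j\rangle)_j$ can be any vector with sum zero. So a distant $z$ can be chosen with $F_j=\max(j,\lceil k/2\rceil)/k$.
- In (G), take $k=m-1$ and the same $F_j$. Under the maximum norm of $\mathbb R^{k+2}$, let cell $j$ be the segment $\{(e_j,F_j,u):0\le u\le1/2\}$, where $e_j$ is a coordinate vector. Let $z=(0,-1,0)$. The space is the union of the cells and $z$, and its equilateral number is at most $m$.
- In (M), the cells are the $k=2^q$ points of $\{0,1\}^q$, and $z=(-2,0,\dots,0)$.

In all cases $\gamma\ge2/81$. In (E) and (G), $\gamma\to\gamma_0$ as $k\to\infty$. Let $\pi_j$ be the uniform law on cell $j$, and let $\bar\pi=k^{-1}\sum_j\pi_j$.

*The joint law.* Fix a small $\epsilon>0$ and $0<\alpha\le\epsilon$, and set $s'=\min(s,\lfloor\epsilon/\alpha\rfloor)$. Let $N\ge1/\epsilon$ be a multiple of $k$. For $r\le s'$, let $f_r:\{1,\dots,N\}\to\{1,\dots,k\}$ take each value equally often, and put
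$$y_r=(-d_{f_r(1)},\dots,-d_{f_r(N)},0,r)\in\mathbb R^{N+2}.$$
The response equals each $y_r$ with probability $\alpha$. Otherwise it is an *ordinary* point $(e_L,S,0)$. Here the label $L$ is uniform on $\{1,\dots,N\}$, and $S$ is an independent sign with $\mathbb P(S=1)=u_0$.

Given $Y$, the predictors are independent. An inactive predictor has law $\bar\pi$. Any subset of $\{1,\dots,s'\}$ may be active. An active $X_r$ equals $z$ if $Y=y_r$, has law $\pi_{f_r(L)}$ if $Y$ is ordinary, and has law $\bar\pi$ otherwise.

*The response variance.* Take two ordinary points with different labels. If their signs agree, their ball contains exactly the ordinary points of that sign. Otherwise it contains all ordinary points. Hence, uniformly in the maps $f_r$,
$$\sigma_Y^2=\{u_0^2+(1-u_0)^2\}g(u_0)+O(\epsilon).$$
The leading term takes every value in $[0,1/32]$, and $v^2\le1/36$. We can therefore fix $u_0$ so that $v^2\le\sigma_Y^2\le v^2+C\epsilon$.

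*The signal.* An active $X_r$ has law $\alpha\delta_z+(1-\alpha)\bar\pi$. By (2), balls centered at $z$ contribute at most $\gamma_0\alpha$ to $\sigma^2$. For a center in a cell there are three cases.

- If the radius is set by $z$, the ball has full mass and contributes nothing.
- If it is set by another cell, the ball has mass $1-\alpha$. These balls contribute at most $\alpha^2$.
- If it is set within the same cell, the total contribution is at most $c_0k^{-3}$. Here $c_0=1$ for singletons and $c_0=\int_0^1u^2\,du=1/3$ for segments.

Thus
$$\sigma^2\le\gamma_0\alpha+\alpha^2+c_0k^{-3}.\tag{A.5}$$

Now center both balls at $(z,y_r)$, and let the radii be set by an ordinary observation with $f_r(L)=j$. We have
$$\|y_r-(e_L,S,0)\|^2=\|y_r\|^2+2+2d_{f_r(L)}.$$
So the two balls contain the same ordinary observations, which make up a proportion $F_j$ of the ordinary mass. It follows that $\Delta=F_j(1-F_j)+O(\epsilon)$ and $\beta^2\ge\alpha(\gamma-C\epsilon)$. Together with (A.5), this gives
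$$\rho_r^2\ge(1-C\epsilon)\frac{\gamma^2\alpha^2}{v^2(\gamma_0\alpha+c_0k^{-3})}.\tag{A.6}$$

**Lemma 4.** *If the right side of (A.6) is at least $\rho^2$, then*
$$R_n\ge\frac{Q}{2(1+Q)},\qquad Q=s'(1-\alpha)^n.$$
*If also $s\le n$, then*
$$Q\ge s\min\{1,\epsilon/(2n\alpha)\}\,e^{-n\alpha(1+\alpha)}.\tag{A.7}$$

*Proof.* Choose the maps $f_r$ independently and uniformly. Make each $r\le s'$ active independently with probability $1/2$.

Let $J$ count the points $y_r$ absent from the sample. Then $EJ=Q$. Since $(1-2\alpha)^n\le(1-\alpha)^{2n}$, we have $EJ^2\le Q+Q^2$. Therefore $\mathbb P(J>0)\ge Q/(1+Q)$.

With probability at least $1-n^2/N$, the observed labels are distinct. Suppose that they are and that $J>0$. Let $r$ be the first index with $y_r$ absent, and condition on the responses and on all other predictors. The map $f_r$ is still uniform, and $r$ is still active with probability $1/2$.

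The values of $f_r$ at the observed labels are draws without replacement from a balanced urn of size $N$. They are within $n^2/N$ in total variation of independent uniform draws. So the conditional laws of the sample of $X_r$, when active and when inactive, are within $n^2/N$ of each other. Every procedure therefore has Bayes error at least $\mathbb P(J>0)/2-n^2/N$. All these responses lie in $\ell_2$, so we may let $N\to\infty$.

Finally, (A.7) follows from $\lfloor\epsilon/\alpha\rfloor\ge\epsilon/(2\alpha)\ge s\epsilon/(2n\alpha)$ and $-\log(1-\alpha)\le\alpha(1+\alpha)$. $\square$

### A.5 Proofs of Theorem 2 and Proposition 1

*The term in $p$.* Identify two points of each space with $\pm1$. Under $P_0$, all variables are independent fair signs. Under $P_r$, only $X_r$ is active, with $E(X_r\mid Y)=\theta Y$ and $\theta^2=2\rho$. Direct calculation gives $\sigma^2=\sigma_Y^2=1/32$ and $\beta^2=\theta^2(1+\theta^2)/64$, so $\rho_r\ge\rho$.

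Under $P_0$, the sample likelihood ratios $dP_r/dP_0$ are uncorrelated, with variance $(1+2\rho)^n-1$. The event that the selected set is nonempty has probability at most $\delta$ under $P_0$, and at least $1-\delta$ under $p^{-1}\sum_rP_r$. The Cauchy–Schwarz inequality gives
$$(1-2\delta)^2\le\delta e^{2n\rho}/p.$$
Hence $n\ge\log(p/\delta)/(4\rho)$. This applies to both statements.

*The term in $s$ in Theorem 2.* Fix $\epsilon$ small. By (A.6), the choice $\alpha=C_1\rho/K$ gives $\rho_r\ge\rho$ when $C_1$ is large enough. It satisfies $\alpha\le\epsilon$ when $\rho_0$ is small enough. Lemma 4 and $R_n\le\delta$ give $Q\le4\delta$. Since $s'\ge1$, this forces $n\alpha\ge\log2$. By (A.7),
$$\log(s/\delta)\le2n\alpha+\log4+\log(1+2n\alpha/\epsilon)\le Cn\alpha.$$
Together with the term in $p$, this proves (6). $\square$

*The term in $s$ in Proposition 1.* For $r\le s$, take independent uniform balanced maps $f_r:\{1,\dots,N\}\to\{-1,1\}$, and put $z_r=(f_r(1),\dots,f_r(N))$. For each predictor and observation, toss an independent coin with success probability $\alpha\le1/2$. An active $X_r$ equals $z_r$ on a success. Otherwise it equals $e_L$, with $L$ uniform on $f_r^{-1}(Y)$. An inactive predictor ignores its coins and is uniform on $\{e_1,\dots,e_N\}$.

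The argument for (A.5) gives $\sigma^2\le\alpha$ for large $N$. Center the balls at $(z_r,1)$ and set the radii by an observation of the form $(e_L,1)$. This configuration has probability $\alpha(1-\alpha)/4$ and gives $\Delta=(1-\alpha)/4$. Thus $\rho_r\ge c\sqrt\alpha$, and $\alpha=C\rho^2$ ensures (C1).

Make each $r\le s$ active independently with probability $1/2$. Let $J$ count the $r\le s$ with no success, and put $Q=s(1-\alpha)^n$. As before, $\mathbb P(J>0)\ge Q/(1+Q)$. Condition on the coins, the responses and all predictors except the first such $r$.

Whether or not $r$ is active, the law of its labels is invariant under permutations of $\{1,\dots,N\}$, and the labels are distinct with probability at least $1-n^2/N$. So the two laws are within $n^2/N$ in total variation. Letting $N\to\infty$ gives $\delta\ge Q/\{2(1+Q)\}$. Hence $Q\le4\delta$ and $n\ge c\rho^{-2}\log(s/\delta)$. $\square$

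### A.6 Proof of Theorem 3

Put $b=\gamma_0I$. This is the positive root of
$$b^2=v^2\rho^2\{b+1/(3m^3)\},\tag{A.8}$$
and $b\asymp\rho/K$, where $K\to\infty$.

*Lower bound.* In (G), we have $c_0k^{-3}\sim1/(3m^3)$. In (E), the assumption $q^{3/2}\rho\to\infty$ gives $k^{-3}=o(b)$. In both settings $\gamma\to\gamma_0$. By (A.6) and (A.8), there is a constant $C_2$ such that, for each small fixed $\epsilon$, Lemma 4 applies with $\alpha=(1+C_2\epsilon)I$ for all large $n$. Then (A.7) gives
$$\log Q\ge\log s-\{1+C_2\epsilon+o(1)\}nI.$$
Since $\epsilon$ is arbitrary, Lemma 4 yields the lower bound on $\log R_n$. Above the stated threshold we can make $Q\to\infty$, which gives $\liminf R_n\ge1/2$.

*Upper bound.* By (4), the probability of selecting any inactive predictor is eventually at most $e^{-nI}$. It remains to show that, along any sequence of laws of an active predictor,
$$\mathbb P(\widehat\rho_r<\tau)\le\exp[-\{1-o(1)\}nI].\tag{A.9}$$
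By passing to subsequences, we may assume that $K\lambda\to\infty$ or that $K\lambda$ is bounded. In the first case, (A.4) with $t=\sqrt\rho/4$ proves (A.9). So assume that $\lambda=O(1/K)$.

*Step 1: reduction to $H_n$.* Since $\lambda\to0$, Lemma 2 shows that eventually all atoms have mass below $1/2$. Hence
$$\max(v\rho,m^{-3/2}/18)\le\sigma\le\lambda.$$
It follows that $\sigma\asymp1/K$ and $\beta^2\ge v\rho\sigma\ge cb$. Also, (2) gives $E\eta^3\le324\sigma^2\to0$.

Apply (A.1), (A.2) and (A.3) with $\ell=nI$, noting that $\sqrt I=O(1/K)$. Outside an event of probability $Ce^{-nI}$,
$$\frac1n\sum_i\eta_i^2=o(1),\qquad|\widehat\beta-H_n^{1/2}|=o(\sqrt b),\qquad\widehat\sigma=O(1/K),$$
with deterministic bounds. When these hold, $\widehat\rho_r<\tau$ implies $\widehat\beta^2\le\tau\widehat\sigma\widehat\sigma_Y=o(b)$. Thus, for a deterministic sequence $u_n\to0$,
$$\mathbb P(\widehat\rho_r<\tau)\le Ce^{-nI}+\mathbb P(H_n\le u_nb).\tag{A.10}$$

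*Step 2: the lower tail of $H_n$.* Fix a small $\epsilon<\gamma_0$. Let $h_0=h\,1\{\eta\le\epsilon\}$, so that $h_0\le\epsilon^2$. If $Eh_0\ge\epsilon b$, then (A.1) applied to $h_0$ gives, for large $n$,
$$\mathbb P(H_n\le u_nb)\le\exp[-\{1-o(1)\}nb/\epsilon]\le e^{-nI}.$$

Suppose instead that $Eh_0<\epsilon b$. Since $\psi\ge h$,
$$E[\psi\,1\{\eta>\epsilon\}]\ge\beta^2-\epsilon b.$$
Lemma 2 and (2) give $E[\eta\,1\{\eta\le\epsilon\}]\ge m^{-1}-324\sigma^2/\epsilon^2$. By (2), Jensen's inequality and $m\to\infty$,
$$E[\psi\,1\{\eta\le\epsilon\}]\ge\frac{(1-\epsilon)^4}{3}\Big(\frac1m-\frac{324\sigma^2}{\epsilon^2}\Big)_+^3\ge\frac{(1-\epsilon)^4}{3m^3}-o(\sigma^2).$$
Adding the two bounds and using $\beta^2\ge cb$, we obtain, for large $n$,
$$\sigma^2\ge(1-C\epsilon)\{\beta^2+1/(3m^3)\}.$$
Since $\beta^4\ge v^2\rho^2\sigma^2$, comparison with (A.8) gives $\beta^2\ge(1-C\epsilon)b$. Now apply (A.1) to $h$, which is bounded by $\gamma_0$:
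$$\mathbb P(H_n\le u_nb)\le\exp[-\{1-C\epsilon-o(1)\}nb/\gamma_0].$$
Because $b/\gamma_0=I$ and $\epsilon$ is arbitrary, (A.10) proves (A.9). A union bound over the at most $s$ active predictors completes the proof. $\square$

## REFERENCES

Boucheron, S., Lugosi, G., and Massart, P. (2013), *Concentration Inequalities*, Oxford University Press.

Drton, M., Han, F., and Shi, H. (2020), "High-dimensional consistent independence testing with maxima of rank correlations," *The Annals of Statistics*, 48, 3206–3227.

Fan, J., and Lv, J. (2008), "Sure independence screening for ultrahigh dimensional feature space," *Journal of the Royal Statistical Society: Series B*, 70, 849–911.

Hoeffding, W. (1963), "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, 58, 13–30.

Katona, G. O. H. (1969), "Graphs, vectors and probabilistic inequalities" (in Hungarian), *Matematikai Lapok*, 20, 123–127.

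Li, R., Zhong, W., and Zhu, L. (2012), "Feature screening via distance correlation learning," *Journal of the American Statistical Association*, 107, 1129–1139.

Liu, W., Ke, Y., Liu, J., and Li, R. (2022), "Model-free feature screening and FDR control with knockoff features," *Journal of the American Statistical Association*, 117, 428–443.

Pan, W., Wang, X., Xiao, W., and Zhu, H. (2019), "A generic sure independence screening procedure," *Journal of the American Statistical Association*, 114, 928–937.

Pan, W., Wang, X., Zhang, H., Zhu, H., and Zhu, J. (2020), "Ball covariance: a generic measure of dependence in Banach space," *Journal of the American Statistical Association*, 115, 307–317.

Paninski, L. (2008), "A coincidence-based test for uniformity given very sparsely sampled discrete data," *IEEE Transactions on Information Theory*, 54, 4750–4755.

Petty, C. M. (1971), "Equilateral sets in Minkowski spaces," *Proceedings of the American Mathematical Society*, 29, 369–374.

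Rezapour, M., and Maroufy, V. (2026), "Ball-codifference screening for heavy-tailed predictors," arXiv:2607.20821.

Turán, P. (1941), "On an extremal problem in graph theory" (in Hungarian), *Matematikai és Fizikai Lapok*, 48, 436–452.
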